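\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\pto}{\xrightarrow{p}}

\title{A Short Proof of First-Order Validity\\
for the Causal Bag of Little Bootstraps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal bag of little bootstraps (cBLB) builds a confidence interval by
averaging percentile intervals from a growing number of disjoint subsets, with
one model fit per subset. Kosko, Bargagli-Stoffi, Wang and Santacatterina
derived its first-order validity from a Berry--Esseen approximation on all
subsets at once, together with limit theorems for the averaged subset variances
and standard deviations. We give a short, elementary proof of their theorem
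that needs neither ingredient. The bootstrap is approximated on one subset
only. A counting bound on the size of an empirical quantile and one use of the
Cauchy--Schwarz inequality then handle the average. The proof covers the Monte
Carlo error accumulated over the subsets, and it weakens one of the two
aggregation conditions from $o_p(1)$ to $O_p(1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Resampling is a standard route to confidence intervals in causal inference, but
it is expensive when the sample is large and the estimator is slow to fit. The
bag of little bootstraps (BLB) \cite{kleiner} lowers the cost by drawing
resamples of the full size $n$ from $s$ small subsets and averaging the results.
It was adapted to inverse probability weighting in \cite{kosko23}. Kosko,
Bargagli-Stoffi, Wang and Santacatterina \cite{kosko26} developed a version for
kernel-based estimators, the causal bag of little bootstraps (cBLB) studied
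here, in which each subset is fitted once and only the resulting per-unit
contributions are resampled.

Their main result \cite[Theorem~1]{kosko26} says that the replicates are
asymptotically normal, that most subsets have nearly the right variance, and
that the averaged interval has asymptotically correct coverage. The last claim
is the delicate one. The number of subsets diverges, so an error that vanishes
on each subset need not vanish in the average.

\subsection{Contribution}

We prove all three claims by a simpler argument. The proof in \cite{kosko26}
approximates the quantiles of every subset and then computes the limit of the
averaged approximations. We approximate the quantile of the first subset only.
For the others it is enough to know that they are not too large, and this is
automatic: a fixed fraction of the replicates lies beyond an empirical
quantile, so its square is at most a constant times the mean square of the
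replicates. The expectation of that mean square is known exactly. The only
limit theorems we quote are the textbook ones listed in
Section~\ref{sec:setup}.

\subsection{Related Work}

The closest work is \cite{kosko26}, which contains the only other proof of the
theorem known to us. We keep three of its ideas: the bound $\sqrt b$ on a
standardized contribution from a subset of size $b$ (see \cite{samuelson} for
the sharp form), the expectation argument for the proportion of subsets with
inaccurate variance, and the closing use of Slutsky's lemma. None of its
results is assumed.

Consistency of BLB for fixed $s$, with Monte Carlo error set aside, is
Theorem~1 of \cite{kleiner}. The discussion after that theorem suggests that
letting $s\to\infty$ calls for an assumption such as uniform integrability. Our
argument follows this hint and shows that, for percentile endpoints of a mean,
second moments already supply what is needed. Among related procedures,
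\cite{sengupta} pools one replicate from each of many subsets, \cite{lam} uses
one subset and a fixed number of replicates, and \cite{linhan} treats the
full-sample bootstrap for double machine learning without refitting.

The individual tools are classical. Our bound on a quantile is Markov's
inequality for an empirical distribution, and sharper bounds on order statistics
are collected in \cite{arnold}. Our averaging step is a variant of the fact that
convergence in probability and bounded second moments imply convergence in
mean. The passage from distribution functions to quantiles follows the usual
pattern \cite[Lemma~21.2]{vdv}.

\medskip\noindent
\textbf{Paper Organization.} Section~\ref{sec:setup} fixes notation.
Section~\ref{sec:cblb} recalls the algorithm, states the theorem and compares
the two proofs. Section~\ref{sec:conclusion} concludes, and
Appendix~\ref{app:proof} holds the complete proof.

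\section{Setup: Subsets and Per-Unit Contributions}\label{sec:setup}

Let $Z_1,\dots,Z_n$ be i.i.d.\ and let $\theta_0\in\mathbb R$ be the target.
Disjoint index sets $I_1,\dots,I_s$ of size $b$ are chosen independently of the
data. One fitting procedure is run separately on each $\{Z_i:i\in I_k\}$, with
fresh random numbers if it uses any, and returns real contributions
$\hat\theta_{i,k}$, $i\in I_k$. Their mean and variance are
\[
\hat\theta_k=\frac1b\sum_{i\in I_k}\hat\theta_{i,k},
\qquad
\sigma_k^2=\frac1b\sum_{i\in I_k}(\hat\theta_{i,k}-\hat\theta_k)^2 .
\]
We write $P^*$ and $E^*$ for probability and expectation given the data, the
subsets and the fits. The distribution function of $N(0,v^2)$ is $\Phi_v$, where
$N(0,0)$ is the point mass at zero, and $z_p$ is the standard normal
$p$-quantile. Limits are taken as $n\to\infty$.

We use the weak law of large numbers, the central limit theorem for i.i.d.\
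variables with finite variance, Slutsky's lemma, and the continuity theorem in
the following form \cite[Theorem~2.13 and Lemma~2.11]{vdv}: if characteristic
functions converge pointwise to $e^{-u^2/2}$, then the corresponding
distribution functions converge uniformly to $\Phi_1$.

\section{Causal Bag of Little Bootstraps}\label{sec:cblb}

Algorithm~\ref{alg:cblb} is the procedure of \cite{kosko26} at level $1-\alpha$,
with $r$ replicates per subset.

\begin{algorithm}[ht]
\caption{cBLB \cite{kosko26}}\label{alg:cblb}
\begin{algorithmic}
\For{$k=1,\dots,s$}
  \For{$\ell=1,\dots,r$}
    \State Independently draw
      $(M_i)_{i\in I_k}\sim\mathrm{Multinomial}(n;1/b,\dots,1/b)$
    \State $\hat\theta^*_{k,\ell}\gets n^{-1}\sum_{i\in I_k}M_i\hat\theta_{i,k}$
  \EndFor
  \State $\hat q_{k,p}\gets$ empirical $p$-quantile of
    $\hat\theta^*_{k,1},\dots,\hat\theta^*_{k,r}$, for $p=\alpha/2$ and
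    $p=1-\alpha/2$
\EndFor
\State \Return $[L,U]$, where $L=s^{-1}\sum_k\hat q_{k,\alpha/2}$ and
  $U=s^{-1}\sum_k\hat q_{k,1-\alpha/2}$
\end{algorithmic}
\end{algorithm}

Any fixed rule for empirical quantiles may be used, provided that
\begin{equation}\label{eq:quantile}
\#\{\ell:\hat\theta^*_{k,\ell}\le\hat q_{k,p}\}\ge rp-1,
\qquad
\#\{\ell:\hat\theta^*_{k,\ell}\ge\hat q_{k,p}\}\ge r(1-p)-1 .
\end{equation}
This includes the order statistic of rank $\lceil rp\rceil$ and the default in
\texttt{R}, which interpolates at rank $1+(r-1)p$.

By construction, the $s$ subsets, each taken with its contributions and
replicates, are identically distributed. Put
\[
T_{k,\ell}=\sqrt n\,(\hat\theta^*_{k,\ell}-\hat\theta_k).
\]
The multinomial counts tally $n$ independent uniform draws from $I_k$. Hence,
under $P^*$, the variables $T_{k,1},\dots,T_{k,r}$ are i.i.d., and each is
distributed as $n^{-1/2}$ times a sum of $n$ independent draws from the centered
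contributions. In particular, $E^*T_{k,\ell}^2=\sigma_k^2$.

\subsection{Properties}

\begin{theorem}[First-order validity of cBLB; {\cite[Theorem~1]{kosko26}}]
\label{thm:main}
Suppose that
\begin{enumerate}
\item[(i)] the full-sample estimator has an influence function $\psi$, with
$E\psi(Z_1)=0$ and $\sigma^2=E\psi(Z_1)^2<\infty$;
\item[(ii)] the remainders $R_{i,k}=\hat\theta_{i,k}-\theta_0-\psi(Z_i)$
satisfy, for fixed $k$,
\[
\frac1{\sqrt b}\sum_{i\in I_k}R_{i,k}=o_p(1),
\qquad
\frac1b\sum_{i\in I_k}R_{i,k}^2=o_p(1);
\]
\item[(iii)] $b\to\infty$, $b/n\to0$ and $sb/n\to1$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(a)] For fixed $k$ and every sequence of realized contributions,
\[
\sup_t\big|P^*(T_{k,1}\le t)-\Phi_{\sigma_k}(t)\big|\to0 .
\]
\item[(b)] For each $\varepsilon>0$,
$s^{-1}\sum_{k=1}^s\mathbf 1\{|\sigma_k^2-\sigma^2|>\varepsilon\}\pto0$.
From (iii), this part needs only $b\to\infty$.
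\item[(c)] If also $\sigma>0$, $r\to\infty$, and the aggregation conditions
\begin{equation}\label{eq:agg}
\frac1{\sqrt n}\sum_{k=1}^s\sum_{i\in I_k}R_{i,k}=o_p(1),
\qquad
\frac1{sb}\sum_{k=1}^s\sum_{i\in I_k}R_{i,k}^2=O_p(1)
\end{equation}
hold, then $P(L\le\theta_0\le U)\to1-\alpha$ for each $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

In \cite{kosko26} both quantities in \eqref{eq:agg} are assumed to be $o_p(1)$,
so part~(c) is slightly stronger than the original. The condition $\sigma>0$ is
tacit there, where the proof divides by $\sigma$, and it cannot be dropped
(Remark~\ref{rem:degenerate}). No relation between the growth rates of $r$ and
$s$ is required.

\medskip\noindent
\textit{Proof sketch:} Part~(a) is a Taylor expansion of a characteristic
function, and part~(b) comes from the triangle inequality. For part~(c), let
$Q_k=\sqrt n(\hat q_{k,p}-\hat\theta_k)$. On the first subset,
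$Q_1\pto\sigma z_p$. On every subset, counting gives
$E^*Q_k^2\le\sigma_k^2/c$ with $c>0$ depending only on $p$, so the $Q_k^2$ have
an $O_p(1)$ average. Cauchy--Schwarz combines these two facts into
$s^{-1}\sum_kQ_k\pto\sigma z_p$, and the ordinary central limit theorem gives
the coverage. Appendix~\ref{app:proof} supplies every step.

\subsubsection{Comparison with the original proof}

Let $v_k^2$ be the empirical variance of $\psi(Z_i)$ over $I_k$. Coverage is
reached in \cite[Appendix~A]{kosko26} through five intermediate results:
\begin{enumerate}
\item the Berry--Esseen theorem, inverted to give an expansion of the exact
conditional quantiles that is uniform in $k$;
\item the limit $s^{-1}\sum_k|\sigma_k^2-v_k^2|\pto0$;
\item the limit $s^{-1}\sum_kv_k^2\pto\sigma^2$;
\item the limit $s^{-1}\sum_k\sigma_k\pto\sigma$, deduced from the previous two
and part~(b) by separating accurate from inaccurate subsets;
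\item the replacement of exact quantiles by empirical ones in the average.
\end{enumerate}
None of these is needed here. Beyond the limit on a single subset, their place
is taken by the elementary inequalities \eqref{eq:count}--\eqref{eq:cs}. Exact
conditional quantiles never appear. This also settles a point that the fifth
step leaves unargued (Remark~\ref{rem:mc}).

\section{Conclusions}\label{sec:conclusion}

First-order validity of cBLB follows from the behavior of one subset and a
second-moment bound on the rest. The argument is qualitative. It does not
recover the rate $O(\sqrt{b/n})$ in part~(a), which is not part of the theorem
but is obtained in the original proof. As in \cite{kosko26}, the remainder
conditions must be checked separately for each estimator.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Proof roadmap.}
The first step works on \textbf{one subset} and yields (a), (b) and the limit of
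an empirical quantile. The second step carries that limit to \textbf{the average
over subsets}. The third step deduces \textbf{coverage}.

\paragraph{One subset.}
Fix the contributions. Whenever $\sigma_k=0$, the two laws in (a) coincide.
Otherwise let $\xi$ be a uniform draw from the $b$ numbers
$(\hat\theta_{i,k}-\hat\theta_k)/\sigma_k$. Their sum is $0$ and their squares
sum to $b$, so $E^*\xi=0$, $E^*\xi^2=1$, $|\xi|\le\sqrt b$ and
$E^*|\xi|^3\le\sqrt b$. Since
$|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3/6$ and $b/n\to0$, for each real $u$,
\[
E^*e^{\mathrm iuT_{k,1}/\sigma_k}
=\big(E^*e^{\mathrm iu\xi/\sqrt n}\big)^n
=\bigg(1-\frac{u^2/2+O(\sqrt{b/n})}{n}\bigg)^{n}
\to e^{-u^2/2}.
\]
The continuity theorem gives (a).

Let $v_1$ be the empirical standard deviation of $\psi(Z_i)$ over $I_1$. Standard
deviation ignores constants and obeys the triangle inequality, so by (ii)
\[
|\sigma_1-v_1|\le\Big(\frac1b\sum_{i\in I_1}R_{i,1}^2\Big)^{1/2}=o_p(1).
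\]
The law of large numbers gives $v_1\pto\sigma$, and thus $\sigma_1\pto\sigma$.
The nonnegative average in (b) has expectation
$P(|\sigma_1^2-\sigma^2|>\varepsilon)\to0$, which proves (b).

Now assume the hypotheses of (c). Fix $p\in\{\alpha/2,1-\alpha/2\}$ and put
\[
Q_k=\sqrt n\,(\hat q_{k,p}-\hat\theta_k),
\qquad
F(t)=\frac1r\sum_{\ell=1}^r\mathbf 1\{T_{1,\ell}\le t\}.
\]
Under $P^*$, $F(t)$ has variance at most $1/r$ and mean $P^*(T_{1,1}\le t)$. By
Chebyshev's inequality, (a) and $\sigma_1\pto\sigma>0$, we get
$F(t)\pto\Phi_\sigma(t)$ for each $t$. Hence, by \eqref{eq:quantile},
\begin{align*}
P(Q_1\le t)&\le P\{F(t)\ge p-1/r\}\to0 &&\text{if } t<\sigma z_p,\\
P(Q_1> t)&\le P\{F(t)\le p+1/r\}\to0 &&\text{if } t>\sigma z_p.
\end{align*}
That is, $Q_1\pto\sigma z_p$.

\paragraph{The average over subsets.}
Let $c=\min(p,1-p)/2$, and take $n$ so large that $cr\ge1$. By
\eqref{eq:quantile}, at least $cr$ of the $T_{k,\ell}$ are $\le Q_k$ and at least
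$cr$ are $\ge Q_k$. Whatever the sign of $Q_k$, at least $cr$ of them therefore
satisfy $|T_{k,\ell}|\ge|Q_k|$, and so
\begin{equation}\label{eq:count}
c\,Q_k^2\le\frac1r\sum_{\ell=1}^rT_{k,\ell}^2 .
\end{equation}
For $V=s^{-1}\sum_kQ_k^2$ this yields
\begin{equation}\label{eq:size}
c\,E^*V\le\frac1s\sum_{k=1}^s\sigma_k^2
\le\frac2{sb}\sum_{k=1}^s\sum_{i\in I_k}\big\{\psi(Z_i)^2+R_{i,k}^2\big\}
=O_p(1),
\end{equation}
where we bounded each variance by the mean square about $\theta_0$ and then used
(i) and \eqref{eq:agg}. Markov's inequality under $P^*$ gives
$P(V>K^2)\le P(E^*V>K)+1/K$ for all $K>0$, so $V=O_p(1)$.

Put $D_k=Q_k-\sigma z_p$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Big(\frac1s\sum_{k=1}^sD_k\Big)^2
\le\Big(\frac1s\sum_{k=1}^s\frac{D_k^2}{1+D_k^2}\Big)
\Big(\frac1s\sum_{k=1}^s(1+D_k^2)\Big).
\end{equation}
The $D_k$ are identically distributed, so the first factor has expectation
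$E\{D_1^2/(1+D_1^2)\}$. This tends to zero by bounded convergence, because
$D_1\pto0$. The second factor is at most $1+2V+2\sigma^2z_p^2=O_p(1)$. Therefore
\begin{equation}\label{eq:avg}
\frac1s\sum_{k=1}^sQ_k\pto\sigma z_p .
\end{equation}

\paragraph{Coverage.}
The subsets together hold $sb\sim n$ i.i.d.\ observations. By the central limit
theorem and the first condition in \eqref{eq:agg},
\[
W:=\sqrt n\,\Big(\frac1s\sum_{k=1}^s\hat\theta_k-\theta_0\Big)
=\frac{\sqrt n}{sb}\sum_{k=1}^s\sum_{i\in I_k}\{\psi(Z_i)+R_{i,k}\}
\Rightarrow\sigma G,
\qquad G\sim N(0,1).
\]
Write $z=z_{1-\alpha/2}=-z_{\alpha/2}$. Applying \eqref{eq:avg} to both values
of $p$ gives
\[
\sqrt n\,(L-\theta_0)=W-\sigma z+o_p(1),
\qquad
\sqrt n\,(U-\theta_0)=W+\sigma z+o_p(1).
\]
By Slutsky's lemma this pair converges in law to $(\sigma(G-z),\sigma(G+z))$.
Since $\sigma>0$ and $G$ has no atoms,
$P(L\le\theta_0\le U)\to P(|G|\le z)=1-\alpha$. \qed

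\begin{remark}[Monte Carlo error]\label{rem:mc}
The proof in \cite{kosko26} ends by noting that each empirical quantile is
within $o_p(n^{-1/2})$ of the exact one. As $s\to\infty$, this alone does not
control the average. Independent variables that equal $s$ with probability $1/s$,
and $0$ otherwise, are each $o_p(1)$, yet their average converges in law to a
Poisson variable with mean one. Inequality \eqref{eq:count} is what excludes
such behavior here.
\end{remark}

\begin{remark}[Degenerate influence function]\label{rem:degenerate}
Let the full-sample estimator and all contributions equal $\theta_0+1/n$, so that
$\psi=0$ and $R_{i,k}=1/n$. For any $s$ and $b$ as in (iii), conditions (i) and
(ii) hold and both quantities in \eqref{eq:agg} tend to zero. The interval is
the single point $\theta_0+1/n$ and never covers $\theta_0$. Thus $\sigma>0$ is
needed for the coverage claim, both here and in \cite{kosko26}.
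\end{remark}

\end{document}
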